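\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\def\eop{\hfill$\Box$\vskip 0.3cm\par}
\def\cJ{{\cal J}}
\def\cC{{\cal C}}
\def\cP{{\cal P}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The inverse eigenvalue problem for Jacobi matrices\\
with an alternating diagonal of prescribed support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Jacobi matrices of order $n$ whose diagonal vanishes outside a
given set $S$ and, on $S$, is positive in odd and negative in even positions.
For every nonempty $S$ that does not force singularity, the spectra with
distinct nonzero absolute values are characterized by $2n$ explicit
inequalities. Equivalently, they are the unions of alternating chains whose
lengths fit the positions in $S$. If the entries are also allowed to vanish,
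all spectra are characterized. Holtz's theorem on symmetric anti-bidiagonal
matrices is the case $S=\{1\}$.
\end{abstract}

\section{Introduction}

This paper is concerned with the spectra of the matrices
\begin{equation}
B=\left[\begin{array}{cccc}
d_1 & b_1 & & \\
b_1 & d_2 & \ddots & \\
 & \ddots & \ddots & b_{n-1} \\
 & & b_{n-1} & d_n
\end{array}\right],\qquad
\begin{array}{ll}
b_j>0 & \hbox{for all } j,\\
(-1)^{j-1}d_j>0 & \hbox{for } j\in S,\\
d_j=0 & \hbox{for } j\notin S,
\end{array}
\label{form}
\end{equation}
where $S\subseteq\{1,\ldots,n\}$ is given. Denote this class by $\cJ(S)$.

A symmetric anti-bidiagonal matrix with positive entries in the positions
$i+j\in\{n+1,n+2\}$ becomes a member of $\cJ(\{1\})$ when its indices are listed
in the reverse of the order $1,n,2,n-1,\ldots$. Holtz~\cite{Ho} proved that the
spectra of these matrices are the tuples
\begin{equation}
\lambda_1>-\lambda_2>\cdots>(-1)^{n-1}\lambda_n>0, \label{holtz}
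\end{equation}
each realized exactly once. Under the same permutation, $\cJ(S)$ consists of
the anti-bidiagonal matrices supplied with a main diagonal of prescribed
support, nonnegative on one half and nonpositive on the other. The signs
in~(\ref{form}) are those of a saddle point matrix. If all elements of $S$ are
odd, the matrices are entrywise nonnegative.

Holtz's theorem was extended by Tyaglov to Schwarz matrices with other
codiagonal signs~\cite{T1} and, in its necessity part, to reflections of certain
totally nonnegative matrices~\cite{T2}. Alpan and Kozhan~\cite{AK} studied
random matrices of the class $\cJ(\{1\})$. In~\cite{T1} and~\cite{AK} there is
still only one nonzero diagonal entry, located in a corner, and~\cite{T2} deals
only with the spectra~(\ref{holtz}) and their negatives. Related results are
known for a zero diagonal~\cite{DGH},~\cite{FP}, for an alternating diagonal of
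constant modulus~\cite{DT}, and for a nonnegative diagonal of unrestricted
support~\cite{FM}.

Here both the number and the positions of the nonzero diagonal entries are
arbitrary. For tuples with distinct nonzero absolute values, Theorem~\ref{main}
shows that realizability depends only on the order in which the signs occur,
and determines the possible orders. It follows that whenever such a tuple is
realized in $\cJ(S)$, it is also realized by a direct sum of blocks, each
carrying just one of the diagonal entries. Corollary~\ref{closed} treats all
real tuples for the closure of $\cJ(S)$.

Several tools in the proof are borrowed. The bound by dimensions of Krylov
spaces is in the spirit of Rosenbrock's control structure theorem~\cite{Ro}.
Step~1 adapts Fujishige's argument for polymatroids~\cite{Fu}, and the exchange
in Step~2 is standard in discrete convex analysis~\cite{Mu}. The
counts~(\ref{F}) are those that order signed Young diagrams~\cite{Dj}, and
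Step~3 runs Trapa's insertion rule~\cite{Tr} backwards. The final construction
combines the passage to even and odd parts from~\cite{Ho}, Duarte's splitting
of partial fractions~\cite{Du}, and the Jacobian method of Monfared and
Shader~\cite{MS}.

It is assumed throughout that {\em $S$ is nonempty and, if $n$ is odd, contains
an odd index.\/} If $n$ is odd and $S$ contains no odd index, then $B$ has a
zero principal submatrix of order $(n+1)/2$ and is always singular.

\section{Definitions and notation}

The interval of integers from $i$ to $j$ is written $i{:}j$, and $e_j$ is the
$j$th coordinate vector. A {\em Jacobi matrix\/} is real, symmetric and
tridiagonal, with a positive codiagonal. The letters $\delta$ and $\varepsilon$
stand for $\pm1$. The {\em color\/} of an integer $j$ is $\chi(j):=(-1)^{j-1}$,
and $n^\delta$ is the number of integers of color $\delta$ in $1{:}n$. Write
$$S=\{s_1<\cdots<s_k\},\qquad s_0:=0,\qquad s_{k+1}:=n+1.$$

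A real $n$-tuple $\Lambda$ is {\em generic\/} if it can be ordered so that
$|\lambda_1|>\cdots>|\lambda_n|>0$. Its {\em word\/} is then $w=w_1\cdots w_n$,
where $w_j:=\sgn\lambda_j$. For any word $w$ of length $n$, let $N^\delta$ be
the number of its letters equal to $\delta$, let $\xi_t:=w_1+\cdots+w_t$, and
put
\begin{equation}
V_r^\delta(w):=\max_{0\le t_1\le\cdots\le t_r\le n}\
\delta\bigl(\xi_{t_r}-\xi_{t_{r-1}}+\cdots+(-1)^{r-1}\xi_{t_1}\bigr),
\qquad V_0^\delta(w):=0. \label{V}
\end{equation}
The expression being maximized equals
\begin{equation}
\delta\sum_{j\in T}w_j,\qquad
T:=\{\,j\in1{:}n\ :\ \#\{l: t_l\ge j\}\hbox{ is odd}\,\}. \label{T}
\end{equation}
For $r\ge n$, every subset of $1{:}n$ occurs as $T$, so
$V_r^\delta(w)=N^\delta$.

A {\em chain\/} of length $m$ and sign $\varepsilon$ is a tuple
$(\mu_1,\ldots,\mu_m)$ with
$$\varepsilon\mu_1>-\varepsilon\mu_2>\cdots>(-1)^{m-1}\varepsilon\mu_m>0.$$
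A {\em weak chain\/} satisfies the same inequalities with $\ge$ in place of $>$.

A {\em cut\/} is an integer sequence $c=(c_0,\ldots,c_k)$ with $c_0=0$, $c_k=n$
and $s_i\le c_i<s_{i+1}$. Its $i$th {\em block\/} $(c_{i-1}+1){:}c_i$ has length
$n_i:=c_i-c_{i-1}$ and consists of $s_i$ and two {\em arms,\/} of lengths
$s_i-1-c_{i-1}$ and $c_i-s_i$. The cut is {\em admissible\/} if no block has
two arms of odd length.

The $i$th {\em row\/} of a cut is the alternating word
$\chi(s_i),-\chi(s_i),\ldots$ of length $n_i$. Set
$\gamma_i^\delta(r):=\lceil r/2\rceil$ if $\chi(s_i)=\delta$, and
$\gamma_i^\delta(r):=\lfloor r/2\rfloor$ otherwise. The number of letters
$\delta$ in the first $r$ positions of all the rows is then
\begin{equation}
F_r^\delta(c):=\sum_{i=1}^k\min\{\gamma_i^\delta(r),\gamma_i^\delta(n_i)\}.
\label{F}
\end{equation}
If the cut is admissible, its $i$th block contains exactly
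$\gamma_i^\delta(n_i)$ integers of color $\delta$.

With a nonempty interval $P=p{:}q\subseteq1{:}k$ associate the interval
$U_P:=(s_{p-1}+1){:}(s_{q+1}-1)$. Call $P$ {\em $\delta$-defective\/} if
$s_{p-1},s_p,\ldots,s_{q+1}$ all have color $-\delta$. Let $\nu^\delta(P)$ be
the number of integers of color $\delta$ in $U_P$, decreased by one if $P$ is
$\delta$-defective. Finally, put
\begin{equation}
\kappa_r^\delta(S):=\min_{\cP}\Bigl(\ \sum_{P\in\cP}\nu^\delta(P)
+\sum_{i\notin\bigcup\cP}\gamma_i^\delta(r)\Bigr), \label{kappa}
\end{equation}
where $\cP$ runs over all families, possibly empty, of pairwise disjoint
intervals in $1{:}k$.

\section{Results}

\begin{thm}\label{main}
Let $S$ be nonempty and contain an odd index if $n$ is odd. For a generic
$n$-tuple $\Lambda$ with word $w$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\Lambda$ is the spectrum of a matrix in $\cJ(S)$.
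\item[\rm(ii)] $V_r^\delta(w)\le\kappa_r^\delta(S)$ for $r=1,\ldots,n$ and
$\delta=\pm1$.
\item[\rm(iii)] For some admissible cut, $\Lambda$ is the disjoint union of $k$
chains, the $i$th of which has length $n_i$ and sign $\chi(s_i)$.
\end{itemize}
Suppose these conditions hold. If $k=1$, there are exactly
$\binom{\lfloor(n-1)/2\rfloor}{\lfloor(s_1-1)/2\rfloor}$ realizing matrices. If
$k>1$, there is a $(k-1)$-parameter family of them.
\end{thm}

The positions in $S$ matter, and not only their number and colors. The tuple
$(7,6,-5,-4,3,2,-1)$ is realizable for $S=\{1,5\}$, since it splits into
$(7,-5,3)$ and $(6,-4,2,-1)$. It is not realizable for $S=\{1,3\}$, since it
contains no chain of length five.

\medskip
\noindent{\bf Proof.} {\bf Necessity: (i) implies (ii).}
Let $B\in\cJ(S)$ have spectrum $\Lambda$. Write $B=H+D$, where $D$ is the
diagonal part, and let $X^\delta:=\spn\{e_j:\chi(j)=\delta\}$. Then $H$ maps
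$X^\delta$ into $X^{-\delta}$, and $\delta D$ is positive semidefinite on
$X^\delta$. For $r\ge0$, consider
$$K_r:=\spn\{H^le_s: s\in S,\ 0\le l<r\}.$$
This space is the direct sum of its two parts $K_r^\delta:=K_r\cap X^\delta$.

Take $t_1,\ldots,t_r$ attaining the maximum in~(\ref{V}). Choose numbers
$\rho_l$ with $\lambda_{t_l}^2>\rho_l>\lambda_{t_l+1}^2$, where
$\lambda_0:=\infty$ and $\lambda_{n+1}:=0$, and put
$$f(x):=\delta x\prod_{l=1}^r(\rho_l-x^2).$$
The sign of $f(\lambda_j)$ is $-\delta w_j$ if $j$ belongs to the set $T$
of~(\ref{T}), and $\delta w_j$ otherwise. Hence $f(B)$ is nonsingular and has
exactly $N^\delta-V_r^\delta(w)$ positive eigenvalues.

Let $u\in X^\delta$ be orthogonal to $K_r$. Then $DH^lu=0$ for $l<r$, so
$B^lu=H^lu$ for $l\le r$. The quadratic form of $H$ vanishes on both
$X^{+1}$ and $X^{-1}$. Therefore
$$u^{\sf T}B^{2l+1}u=(H^lu)^{\sf T}D\,(H^lu),\qquad 0\le l\le r,$$
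and this is zero for $l<r$. Since $f$ is odd and
$H^ru\in X^{(-1)^r\delta}$,
$$u^{\sf T}f(B)u=(-1)^r\delta\,(H^ru)^{\sf T}D\,(H^ru)\ge0.$$
Such vectors $u$ form a space of dimension $n^\delta-\dim K_r^\delta$, so
$$N^\delta-V_r^\delta(w)\ge n^\delta-\dim K_r^\delta.$$
For $r=0$ this gives $N^\delta\ge n^\delta$ for both signs, whence
$N^\delta=n^\delta$. Thus $V_r^\delta(w)\le\dim K_r^\delta$.

To estimate this dimension, fix a family $\cP$ as in~(\ref{kappa}). For
$P\in\cP$, let $H_P$ be obtained from $H$ by setting the rows and columns
outside $U_P$ to zero, and let
$$C_P:=\spn\{H_P^le_{s_i}: i\in P,\ l\ge0\}.$$
All vectors of $C_P$ are supported in $U_P$. If $P$ is $\delta$-defective, then
$U_P$ has more elements of color $\delta$ than of color $-\delta$. In that case
$H_P$ annihilates a nonzero vector of $X^\delta$ supported in $U_P$. This vector
is orthogonal to each $e_{s_i}$, $i\in P$, and hence to $C_P$. In either case,
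$\dim(C_P\cap X^\delta)\le\nu^\delta(P)$.

For $r\ge1$, let $W_r$ be spanned by the spaces $C_P$ and the vectors
$H^le_{s_i}$ with $i\notin\bigcup\cP$ and $l<r$. The space $W_1$ contains
$e_s$ for every $s\in S$. The neighbors of $U_P$ in $1{:}n$ belong to $S$, so
$HC_P\subseteq W_1$. It follows that $HW_r\subseteq W_{r+1}$, and so
$K_r\subseteq W_r$. Each of the spanning vectors lies in $X^{+1}$ or $X^{-1}$.
Consequently
$$\dim K_r^\delta\le\sum_{P\in\cP}\nu^\delta(P)
+\sum_{i\notin\bigcup\cP}\gamma_i^\delta(r),$$
which proves (ii).

\medskip
\noindent{\bf Decomposition: (ii) implies (iii).}
The numbers $\kappa_r^\delta(S)$ are nonnegative and nondecreasing in $r$, so
(ii) holds for all $r\ge0$. A {\em class\/} will mean the set of all cuts whose
terms have given parities. Step~1 selects a class, Step~2 selects a cut in it,
and Step~3 distributes the eigenvalues.

\medskip
\noindent{\em Step 1. There is a class $\cC$ of admissible cuts that contains,
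for each $\delta$, a cut $c^\delta$ with
$F_r^\delta(c^\delta)\ge\kappa_r^\delta(S)$ for all $r$.}

Divide $0{:}(k+1)$ into {\em runs,\/} the maximal intervals on which
$\chi(s_i)$ is constant. By the assumption on $S$, the indices $0$ and $k+1$
lie in different runs. Suppose a {\em pivot\/} is chosen in each run, with $0$
and $k+1$ among the pivots. For $0\le i\le k$, prescribe the parity of $c_i$ by
either of the rules
\begin{equation}
\begin{array}{rcl}
c_i-s_i\hbox{ is odd}&\Longleftrightarrow&
i\hbox{ is smaller than the pivot of its run},\\[2pt]
s_{i+1}-1-c_i\hbox{ is odd}&\Longleftrightarrow&
i+1\hbox{ is larger than the pivot of its run}.
\end{array} \label{parity}
\end{equation}
The two rules agree. Indeed, if $i$ and $i+1$ lie in one run, then
$s_{i+1}-1-s_i$ is odd and exactly one of the conditions on the right holds.
Otherwise that number is even and neither holds. The values $c_0=0$ and $c_k=n$
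obey~(\ref{parity}). For $0<i<k$, one can take $c_i=s_i$ or $c_i=s_i+1$, the
latter being needed only when $s_{i+1}\ge s_i+2$. So each choice of pivots
defines a nonempty class. Its cuts are admissible, because no index is both
smaller and larger than its pivot.

To choose the pivots, fix $\delta$ and omit it from the notation. Let
$z(x):=\lceil x/2\rceil$ if $\delta=1$ and $z(x):=\lfloor x/2\rfloor$ if
$\delta=-1$, so that $z(x)$ counts the integers of color $\delta$ in $1{:}x$.
Put $L_i:=z(s_i)$ and $R_i:=z(s_{i+1}-1)$. Then $\nu(p{:}q)$ equals
$R_q-L_{p-1}$, less one if $p{:}q$ is defective. Subintervals of a defective
interval are defective, and so is the union of two intersecting defective
intervals. Hence
\begin{equation}
\nu(P\cup P')+\nu(P\cap P')\le\nu(P)+\nu(P')
\qquad\hbox{whenever }P\cap P'\ne\emptyset. \label{submod}
\end{equation}

Call $m\in\mathbb Z^k$ {\em feasible\/} if $\sum_{i\in P}m_i\le\nu(P)$ for all
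intervals $P$, with equality for $P=1{:}k$. Note that $1{:}k$ is not defective,
so $\nu(1{:}k)=n^\delta$. Any admissible cut gives a feasible vector
$m_i=\gamma_i(n_i)$. Indeed, the blocks indexed by $P$ lie in $U_P$, and if $P$
is defective, then
$\sum_{i\in P}m_i\le\lfloor\#U_P/2\rfloor=\nu(P)$.

Choose a feasible $m$ minimizing $\sum_ih_i^2$, where $h_i:=2m_i-1$ if
$\chi(s_i)=\delta$ and $h_i:=2m_i$ otherwise. Call $P$ {\em tight\/} if
$\sum_{i\in P}m_i=\nu(P)$. By~(\ref{submod}), two intersecting tight intervals
have a tight union and a tight intersection. So every $j\in1{:}k$ lies in a
smallest tight interval $P_j$.

Fix $r$, and suppose that $m_j<\gamma_j(r)$ while $m_i>\gamma_i(r)$ for some
$i\in P_j$. Then $h_j\le r-2$ and $h_i\ge r+1$. Every tight interval containing
$j$ contains $i$, so moving one unit from $m_i$ to $m_j$ preserves feasibility.
It changes the sum of squares by $8-4(h_i-h_j)<0$, a contradiction. Therefore,
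by merging those intervals $P_j$ with $m_j<\gamma_j(r)$ that intersect, one
obtains a family $\cP$ of disjoint tight intervals such that
$m_i\le\gamma_i(r)$ on $\bigcup\cP$ and $m_i\ge\gamma_i(r)$ elsewhere. This
yields, for every $r$,
\begin{equation}
\sum_{i=1}^k\min\{\gamma_i(r),m_i\}
=\sum_{P\in\cP}\nu(P)+\sum_{i\notin\bigcup\cP}\gamma_i(r)\ge\kappa_r(S).
\label{opt}
\end{equation}

Put $y_i:=m_1+\cdots+m_i$, so that $y_0=L_0$ and $y_k=R_k$. The constraints for
$1{:}i$ and $(i+1){:}k$ give $L_i\le y_i\le R_i$. Moreover,
\begin{equation}
\hbox{if $i\le j$, $\ i{:}(j+1)$ lies in a run of color $-\delta$, and
$y_i=L_i$, then $y_j<R_j$.} \label{valley}
\end{equation}
For $i=j$ this holds because $L_i<R_i$. For $i<j$ it is the constraint for the
defective interval $(i+1){:}j$.

In each run of color $-\delta$, take as pivot the first index $i\le k$ with
$y_i=L_i$, or the last index of the run if there is none. If the run contains
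$0$, its pivot is $0$. If it contains $k+1$, then its pivot is $k+1$,
by~(\ref{valley}) with $j=k$. By the choice of the pivot and
by~(\ref{valley}), in every run of color $-\delta$,
\begin{equation}
y_i>L_i\ \hbox{ if $i$ is smaller than the pivot},\qquad
y_i<R_i\ \hbox{ if $i+1$ is larger than the pivot}. \label{pivot}
\end{equation}
Carry this out for both values of $\delta$. Each run then receives exactly one
pivot. Let $\cC$ be the resulting class.

Return to a fixed $\delta$. The equation $z(x)=y_i$ has two consecutive integer
solutions, the larger of color $-\delta$. Let $c_i$ be the one with the
parity~(\ref{parity}); in particular, $c_0=0$ and $c_k=n$. If $c_i<s_i$, then
$y_i\ge L_i$ forces $y_i=L_i$, $c_i=s_i-1$ and $\chi(s_i)=-\delta$. If
$c_i\ge s_{i+1}$, then $y_i\le R_i$ forces $y_i=R_i$, $c_i=s_{i+1}$ and
$\chi(s_{i+1})=-\delta$. Both cases contradict~(\ref{parity})
and~(\ref{pivot}). So $c\in\cC$ and
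$\gamma_i(n_i)=z(c_i)-z(c_{i-1})=m_i$. By~(\ref{F}) and~(\ref{opt}), this cut
can serve as $c^\delta$.

\medskip
\noindent{\em Step 2. Some cut $c\in\cC$ satisfies
$V_r^\delta(w)\le F_r^\delta(c)$ for all $r$ and both $\delta$.}

For $c\in\cC$, put $\Delta_r^\delta:=V_r^\delta(w)-F_r^\delta(c)$. Clearly
$\Delta_0^\delta=0$. For $r\ge n$ one has
$\Delta_r^\delta=N^\delta-n^\delta$. These two numbers have sum zero and are
nonpositive by (ii), so they vanish as well. Choose $c\in\cC$ minimizing
$$\Phi:=\sum_{r,\delta}\max\{\Delta_r^\delta,0\}^2,$$
and assume that $M:=\max\Delta_r^\delta$ is positive. First we show that
\begin{equation}
\hbox{if $\Delta_r^\delta=M$, then $\Delta_r^{-\delta}\ge M-1$ and $c$ has a row
of length $r+1$ ending in $\delta$.} \label{exch}
\end{equation}

Write $F$ for $F_r^\delta$. By (ii) and Step~1, some $\tilde c\in\cC$ has
$F(\tilde c)>F(c)$. Take one for which $\sum_i|\tilde c_i-c_i|$ is least. Let
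$p{:}q$ be a maximal interval on which $\tilde c_i-c_i$ is nonzero and of
constant sign. On this interval, move the terms of $c$ and $\tilde c$ by $2$
toward each other. This gives cuts $c',\tilde c'\in\cC$. Only the rows $p$ and
$q+1$ change. In each of them, the lengths for $c$ and $\tilde c$ differ by at
least $2$ and move by $2$ toward each other. Each summand of~(\ref{F}) is
concave as $n_i$ varies in steps of $2$, so
$$F(c')+F(\tilde c')\ge F(c)+F(\tilde c).$$
The choice of $\tilde c$ gives $F(\tilde c')\le F(c)$, whence $F(c')>F(c)$.

In passing from $c$ to $c'$, one row loses its last two letters and another row
gains two. Since $F_r^\delta$ increases, the letter $\delta$ moves from a
position $\ge r+1$ to a position $\le r$. The adjacent letter $-\delta$
therefore moves from a position $\ge r$ to a position $\le r+1$. Unless it moves
from $r$ to $r+1$, none of the counts~(\ref{F}) decreases, and then $\Phi$
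decreases. So it does move from $r$ to $r+1$, and the shortened row had length
$r+1$ and ended in $\delta$. The only count that decreases is $F_r^{-\delta}$,
and it drops by one. The term of $\Phi$ indexed by $(r,\delta)$ drops by $2M-1$,
so the term indexed by $(r,-\delta)$ must grow by at least as much. This forces
$\Delta_r^{-\delta}\ge M-1$ and proves~(\ref{exch}).

Now let $r$ be the largest index at which the value $M$ occurs. Take maximizing
sequences in~(\ref{V}) for both signs, and let $-\varepsilon$ be a sign whose
sequence has the largest last term. Moving that term to the end of the other
sequence shows that
$$V_r^{+1}(w)+V_r^{-1}(w)\le
V_{r-1}^{\varepsilon}(w)+V_{r+1}^{-\varepsilon}(w).$$
On the other hand, if $g$ is the number of rows of length $r$ ending in
$\varepsilon$, then
$$F_r^{+1}(c)+F_r^{-1}(c)=
F_{r-1}^{\varepsilon}(c)+F_{r+1}^{-\varepsilon}(c)+g.$$
Subtracting and using~(\ref{exch}), we get
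$$\Delta_{r-1}^{\varepsilon}+\Delta_{r+1}^{-\varepsilon}\ge2M-1+g.$$
Since $\Delta_{r+1}^{-\varepsilon}\le M-1$, it follows that
$\Delta_{r-1}^\varepsilon=M$ and $g=0$. But~(\ref{exch}), applied to $r-1$ and
$\varepsilon$, gives $g\ge1$. This contradiction completes Step~2.

\medskip
\noindent{\em Step 3. Let $w$ be a word of length $n$, and let alternating
words, again called rows, of total length $n$ be given. Let $F_r^\delta$ count
the letters $\delta$ in their first $r$ positions. If
$V_r^\delta(w)\le F_r^\delta$ for all $r$ and $\delta$, then $w$ can be
partitioned into subsequences equal to the rows.}

Use induction on $n$, the case $n=0$ being trivial. Taking $r$ large shows that
the rows contain exactly $N^\delta$ letters $\delta$. Let $\varepsilon:=w_n$ and
$w':=w_1\cdots w_{n-1}$. Let $\ell$ be the greatest length of a row ending in
$\varepsilon$, with $\ell:=0$ if there is no such row.

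Let $r\ge\ell$. The letters $\varepsilon$ beyond position $r$ are exactly the
predecessors of the letters $-\varepsilon$ beyond position $r+1$, so
$$N^\varepsilon-F_r^\varepsilon=N^{-\varepsilon}-F_{r+1}^{-\varepsilon}.$$
Appending $t_{r+1}=n-1$ to a maximizing sequence for $V_r^\varepsilon(w')$ gives
$$V_r^\varepsilon(w')\le V_{r+1}^{-\varepsilon}(w)+\varepsilon\xi_{n-1}
\le F_{r+1}^{-\varepsilon}+N^\varepsilon-N^{-\varepsilon}-1
=F_r^\varepsilon-1.$$
This is impossible for $r=0$, so $\ell\ge1$.

Delete the last letter of a row of length $\ell$ ending in $\varepsilon$. This
lowers $F_r^\varepsilon$ by one for $r\ge\ell$ and changes no other count. Since
also $V_r^\delta(w')\le V_r^\delta(w)$ for all $r$ and $\delta$, the induction
hypothesis applies to $w'$ and the new rows. Assigning $w_n$ to the shortened
row finishes Step~3.

Apply Step~3 to the rows of the cut found in Step~2. The corresponding
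subsequences of $\Lambda$ are the chains required in (iii).

\medskip
\noindent{\bf Sufficiency: (iii) implies (i).}
We use the following classical fact (see, e.g.,~\cite{BG}). If $G$ is a Jacobi
matrix of order $\ell$ with eigenvalues $\theta_j$ and if $b>0$, then
\begin{equation}
b^2e_1^{\sf T}(xI-G)^{-1}e_1=\sum_{j=1}^\ell\frac{\omega_j}{x-\theta_j},
\qquad\omega_j>0. \label{weyl}
\end{equation}
Conversely, any distinct real $\theta_j$ and positive $\omega_j$ come from
exactly one pair $(G,b)$, which depends smoothly on them. Negating the diagonal
of $G$ replaces each $(\theta_j,\omega_j)$ by $(-\theta_j,\omega_j)$. Hence $G$
has zero diagonal if and only if the function~(\ref{weyl}) is odd.

Consider first a single block of length $m$, with arms of lengths $\ell$ and
$\ell'$, not both odd. Let $(\mu_1,\ldots,\mu_m)$ be a chain of sign
$\varepsilon$. Its sum $a$ has sign $\varepsilon$. Put
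$$p(x):=\prod_j(x-\mu_j),\qquad
q(x):=\frac1{2a}\Bigl(\prod_j(x+\mu_j)-p(x)\Bigr).$$
The polynomial $q$ is monic of degree $m-1$, and $-aq$ is the part of $p$ that
has the parity of $m-1$. The residues of $q/p$ are
$$\frac{q(\mu_i)}{p'(\mu_i)}
=\frac{\mu_i}{a}\prod_{j\ne i}\frac{\mu_i+\mu_j}{\mu_i-\mu_j}.$$
They are positive, because $\mu_i/a$ has sign $(-1)^{i-1}$ and the negative
factors of the product are those with $j<i$. So $q/p$ has negative derivative
between its poles, the polynomial $q$ has $m-1$ simple real zeros $\theta_j$,
and
\begin{equation}
\frac{p(x)}{q(x)}=x-a-\sum_{j=1}^{m-1}\frac{\omega_j}{x-\theta_j},
\qquad\omega_j>0. \label{pq}
\end{equation}
The sum in~(\ref{pq}) is an odd function, since $p/q+a$ is odd.

Now take a Jacobi matrix of order $m$ whose diagonal vanishes except in position
$\ell+1$. If its spectrum is the given chain, the entry in that position must be
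the trace $a$. Expansion along row $\ell+1$ gives the characteristic polynomial
\begin{equation}
q_1(x)q_2(x)\bigl(x-a-\varphi_1(x)-\varphi_2(x)\bigr). \label{expand}
\end{equation}
Here $q_1,q_2$ are the characteristic polynomials of the two arms, and
$\varphi_1,\varphi_2$ are their functions~(\ref{weyl}). Each arm is numbered away
from position $\ell+1$, and $b$ is the entry that joins it to that position. An
empty arm has $q_i=1$ and $\varphi_i=0$. The part of~(\ref{expand}) with the
parity of $m-1$ is $-aq_1q_2$. So~(\ref{expand}) equals $p$ if and only if
$q_1q_2=q$ and $\varphi_1+\varphi_2$ is the sum in~(\ref{pq}).

The realizing matrices thus correspond bijectively to the ways of dividing the
$\theta_j$ between the arms into two sets symmetric about $0$, of sizes $\ell$
and $\ell'$. The point $0$ occurs exactly when one arm is odd, and must go to
that arm. There are therefore
$\binom{\lfloor(m-1)/2\rfloor}{\lfloor\ell/2\rfloor}$ realizing matrices, which
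settles the case $k=1$. Each of them depends smoothly on the chain. The map from
the $m$ nonzero parameters to the $m$ eigenvalues thus has a smooth local right
inverse, so its Jacobian matrix is nonsingular.

For $k>1$, realize each chain in (iii) on its block and form the direct sum.
This matrix has spectrum $\Lambda$ and satisfies~(\ref{form}), except that
$b_{c_1}=\cdots=b_{c_{k-1}}=0$. Its eigenvalues are simple, so they are smooth
functions of the entries nearby. Their Jacobian matrix with respect to the $n$
nonzero parameters is block diagonal and nonsingular. By the implicit function
theorem, $b_{c_1},\ldots,b_{c_{k-1}}$ can be given arbitrary small positive
values, and the other $n$ parameters adjusted without changing sign, so that
the spectrum remains $\Lambda$. This is a $(k-1)$-parameter family in $\cJ(S)$.
\eop

For $S=\{1\}$, every spectrum is generic. Indeed, the eigenvalues of $B$ are
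simple. If both $t$ and $-t$ were eigenvalues, with $t=0$ allowed,
then~(\ref{expand}) would make $t$ an eigenvalue of the trailing principal
submatrix of order $n-1$, contrary to strict interlacing. So Theorem~\ref{main}
contains Holtz's theorem, including uniqueness.

Genericity can be dropped if the entries are allowed to vanish.

\begin{corol}\label{closed}
Let $S$ be as in Theorem~\ref{main}. An arbitrary real $n$-tuple $\Lambda$ is
the spectrum of a symmetric tridiagonal matrix with
$$b_j\ge0\ \hbox{ and }\ (-1)^{j-1}d_j\ge0\ \hbox{ for all }j,\qquad
d_j=0\ \hbox{ for }j\notin S,$$
if and only if, for some admissible cut, $\Lambda$ can be partitioned into $k$
weak chains, the $i$th of which has length $n_i$ and sign $\chi(s_i)$.
\end{corol}

\noindent{\bf Proof.} These matrices form the closure of $\cJ(S)$. The product
$\prod_{i\le j}(\lambda_i+\lambda_j)$ is a polynomial in the entries. Admissible
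cuts exist by Step~1, so Theorem~\ref{main} shows that this polynomial does not
vanish identically on $\cJ(S)$. Since Jacobi matrices have simple eigenvalues,
every matrix in the closure is a limit of members of $\cJ(S)$ with generic
spectra. Along a subsequence, the cut in (iii) is constant and the chains
converge to weak chains.

Conversely, approximate the weak chains by chains whose union is generic, and
realize these unions in $\cJ(S)$. The realizing matrices are bounded, since
their norms are their spectral radii. Any limit point has spectrum $\Lambda$.
\eop

In $\cJ(S)$ itself, nongeneric spectra can be subject to algebraic equations,
so genericity cannot simply be omitted from Theorem~\ref{main}. For example, let
$n=5$ and $S=\{3\}$, and let the spectrum be $(\mu_1,\mu_2,\mu_3,t,-t)$ with
$t>0$. The even and odd parts of~(\ref{expand}) both vanish at $t$, which forces
$b_1=b_4=t$. The $\mu_j$ are then the zeros of
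$(x-d_3)(x^2-t^2)-(b_2^2+b_3^2)x$, and hence
$$\mu_1\mu_2\mu_3+t^2(\mu_1+\mu_2+\mu_3)=0.$$
The nongeneric spectra of $\cJ(S)$ for general $S$ are not determined here. Nor
are the spectra for diagonal signs other than those of~(\ref{form}) and their
negatives, since the proof of necessity depends on these signs.

\begin{thebibliography}{99}

\bibitem{AK} G. Alpan and R. Kozhan, {\em Hermitian and non-Hermitian
perturbations of chiral Gaussian $\beta$-ensembles,\/} arXiv:2109.13982.

\bibitem{BG} C. de Boor and G. H. Golub, {\em The numerically stable
reconstruction of a Jacobi matrix from spectral data,\/} Linear Algebra Appl.,
{\bf 21} (1978), 245--260.

\bibitem{DGH} F. S. Dahlgren, Z. Gershkoff, L. Hogben, S. Motlaghian and
D. Young, {\em Inverse eigenvalue and related problems for hollow matrices
described by graphs,\/} arXiv:2202.02633.

\bibitem{Dj} D. \v{Z}. Djokovi\'c, {\em Closures of conjugacy classes in
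classical real linear Lie groups,\/} Lecture Notes in Math., {\bf 848},
Springer, Berlin, 1981, 63--83.

\bibitem{Du} A. L. Duarte, {\em Construction of acyclic matrices from spectral
data,\/} Linear Algebra Appl., {\bf 113} (1989), 173--182.

\bibitem{DT} A. Dyachenko and M. Tyaglov, {\em On the spectrum of the
tridiagonal matrices with two-periodic main diagonal,\/} arXiv:2109.10771.

\bibitem{FP} S. Fallat and J. Parenteau, {\em Strictly interlaced spectral data
for the weighted matching polynomial of a graph,\/} arXiv:2607.02756.

\bibitem{FM} S. Friedland and A. A. Melkman, {\em On the eigenvalues of
non-negative Jacobi matrices,\/} Linear Algebra Appl., {\bf 25} (1979),
239--253.

\bibitem{Fu} S. Fujishige, {\em Lexicographically optimal base of a polymatroid
with respect to a weight vector,\/} Math. Oper. Res., {\bf 5} (1980), 186--196.

\bibitem{Ho} O. Holtz, {\em The inverse eigenvalue problem for symmetric
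anti-bidiagonal matrices,\/} Linear Algebra Appl., {\bf 408} (2005), 268--274.

\bibitem{MS} K. Hassani Monfared and B. L. Shader, {\em Construction of matrices
with a given graph and prescribed interlaced spectral data,\/} Linear Algebra
Appl., {\bf 438} (2013), 4348--4358.

\bibitem{Mu} K. Murota, {\sc Discrete convex analysis.\/} SIAM, Philadelphia,
2003.

\bibitem{Ro} H. H. Rosenbrock, {\sc State-space and multivariable theory.\/}
Nelson, London, 1970.

\bibitem{Tr} P. E. Trapa, {\em Annihilators and associated varieties of
$A_{\mathfrak q}(\lambda)$ modules for $U(p,q)$,\/} Compositio Math., {\bf 129}
(2001), 1--45.

\bibitem{T1} M. Tyaglov, {\em On the spectra of Schwarz matrices with certain
sign patterns,\/} arXiv:1201.0738.

\bibitem{T2} M. Tyaglov, {\em Self-interlacing polynomials II: Matrices with
self-interlacing spectrum,\/} arXiv:1612.05102.

\end{thebibliography}
\end{document}
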